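# A Short Proof of the Corrected Convergence Theorem for the GLHSS Iteration Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Zheng stated convergence conditions for the generalized local Hermitian and skew-Hermitian splitting (GLHSS) iteration when the (2,2) block of the saddle point matrix is zero or a positive multiple of the corresponding parameter matrix [J. Comput. Math. 32 (2014) 312–331]. We show that their theorem is false as printed: a sign condition is missing, and certain interval endpoints must be excluded. On the remaining intervals, we prove that the sign condition is necessary and sufficient for convergence. The proof uses one elimination and one identity for the roots of a quadratic. It is self-contained, covers both parts of the theorem together, and does not assume Hermitian dominance. Explicit examples show that each correction is needed.

*Mathematics subject classification:* 65F10, 65F50.

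*Key words:* Generalized saddle point problems, Hermitian and skew-Hermitian splitting, Iteration method, Convergence.

## 1. Introduction

We are concerned with the block system

$$
\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}, \tag{1.1}
$$

in which $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part, $B\in\mathbb C^{m\times n}$ has full row rank, and $C$ is zero or Hermitian positive definite. Incompressible flow, mixed finite elements and constrained optimization all lead to such systems; see the survey [3].

The Hermitian and skew-Hermitian splitting iteration is due to Bai, Golub and Ng [1]. For $C=0$, Jiang and Cao [7] introduced a local version, and Zhu [10] obtained the GLHSS method by allowing a further parameter matrix. Fan and Zheng [5] extended this method to positive definite $C$. Their main result, [5, Theorem 2.1], describes convergence through five Rayleigh quotients attached to each eigenvector of the iteration matrix.

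The proof in [5], which is the only one we know for positive definite $C$, is preceded by four lemmas. It sets aside an exceptional eigenvalue and the null space of $B$, derives a scalar quadratic, and applies a quoted root criterion. A computation that is not displayed then converts the criterion into the stated conditions. The case $C=0$ is quoted from [10].

We keep the reduction to a scalar quadratic, which is standard in this subject [2, 5, 7], but perform it without division, so that it holds for every eigenpair. We then observe that the polynomial $X\eta^2+Y\eta+Z$ behind the conditions of [5] factors in terms of the two roots of that quadratic. Convergence can be read from the factors. The identity we use is classical: it is the product formula for the resultant (see [6, §1.2]) of a quadratic and its conjugate reciprocal, and it belongs to the root location theory of Schur and Cohn [4, 9]; see also Miller [8]. We include its short proof.

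The factorization also shows that **the theorem of [5] is false as printed**. Its conditions allow both roots to lie outside the unit circle, and its closed intervals allow a root on the circle. We therefore prove it with two corrections, both shown to be necessary. Our comments on $C=0$ refer to the statement reproduced in [5], which we have not compared with the original wording in [10].

Section 2 contains the method, the theorem and its complete proof. Section 3 examines the added condition for the parameter choices of [5]. The counterexamples are in Section 4, and Section 5 concludes.

## 2. The GLHSS Iteration Methods

Write $A=H+S$, where $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. The GLHSS method comes from the splitting

$$
\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}=M-N,\qquad
M=\begin{bmatrix}Q_1+H&0\\Q_3-B&Q_2\end{bmatrix},\quad
N=\begin{bmatrix}Q_1-S&-B^*\\Q_3&Q_2-C\end{bmatrix}.
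$$

We make the following **standing assumptions**.

- $H$ and $Q_2$ are Hermitian positive definite, and $Q_1$ is Hermitian positive semi-definite.
- $B$ has full row rank, and $B^*Q_2^{-1}Q_3$ is Hermitian.
- $C=\delta Q_2$ with $\delta\ge0$.

These are the assumptions of [5, Theorem 2.1], except that we require neither $\|H\|>\|S\|$ nor $\delta<2$.

**Algorithm 2.1** (GLHSS iteration [5, 10]). Starting from any $x_0,y_0$, compute for $k=0,1,\dots$

$$
\begin{cases}
x_{k+1}=x_k+(Q_1+H)^{-1}(f-Ax_k-B^*y_k),\\
y_{k+1}=y_k+Q_2^{-1}\big((B-Q_3)x_{k+1}+Q_3x_k-Cy_k+g\big).
\end{cases}
$$

The iteration matrix is $T=M^{-1}N$, and the method is convergent precisely when $\rho(T)<1$.

Let $(u^*,v^*)^*$ be an eigenvector of $T$ with eigenvalue $\lambda$, so that

$$
\begin{cases}
[(\lambda-1)Q_1+\lambda H+S]u+B^*v=0,\\
[(\lambda-1)Q_3-\lambda B]u+(\lambda-1+\delta)Q_2v=0.
\end{cases} \tag{2.1}
$$

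If $u=0$, then $B^*v=0$ and hence $v=0$, which is impossible. We may therefore normalize $u^*u=1$ and define real numbers $\alpha>0$, $\beta$, $\gamma\ge0$, $\eta\ge0$ and $\tau$ by

$$
\alpha=u^*Hu,\quad i\beta=u^*Su,\quad \gamma=u^*Q_1u,\quad
\eta=u^*B^*Q_2^{-1}Bu,\quad \tau=u^*B^*Q_2^{-1}Q_3u .
$$

As in [5], put

$$
E=\alpha-\tau+\delta\gamma,\qquad F=(\delta-1)\alpha+(\delta-2)\gamma-\tau,\qquad G=\alpha+\tau-(\delta-2)\gamma .
$$

**Lemma 2.1.** *The eigenvalue $\lambda$ is a root of $az^2+bz+c$, where*

$$
a=\alpha+\gamma,\qquad b=\eta+F+i\beta,\qquad c=\tau+(1-\delta)(\gamma-i\beta). \tag{2.2}
$$

*Proof.* Multiply the two equations of (2.1) on the left by $u^*$ and $u^*B^*Q_2^{-1}$, respectively. With $w=u^*B^*v$, they become

$$
a\lambda-\gamma+i\beta+w=0,\qquad (\lambda-1)\tau-\lambda\eta+(\lambda-1+\delta)w=0. \tag{2.3}
$$

Substituting $w$ from the first into the second gives

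$$
(\lambda-1+\delta)(a\lambda-\gamma+i\beta)+\lambda\eta-(\lambda-1)\tau=0,
$$

which is $a\lambda^2+b\lambda+c=0$. $\square$

**Lemma 2.2.** *Let $az^2+bz+c=a(z-\lambda)(z-\mu)$ be any complex quadratic with $a>0$. Then*

$$
(a^2-|c|^2)^2-|ab-\bar bc|^2=a^4(1-|\lambda|^2)(1-|\mu|^2)\,|1-\lambda\bar\mu|^2 .
$$

*Proof.* By homogeneity, take $a=1$. Put $p=1-|\lambda|^2$ and $q=1-|\mu|^2$. Since $b=-\lambda-\mu$ and $c=\lambda\mu$,

$$
1-|c|^2=p+|\lambda|^2q=q+|\mu|^2p,\qquad b-\bar bc=-(q\lambda+p\mu).
$$

The left side of the identity is therefore

$$
(p+|\lambda|^2q)(q+|\mu|^2p)-|q\lambda+p\mu|^2
=pq\big(1+|\lambda\mu|^2-2\operatorname{Re}(\lambda\bar\mu)\big)=pq\,|1-\lambda\bar\mu|^2.\qquad\square
$$

In the theorem below, $X$, $Y$, $Z$ and the bounds on $\eta$ are exactly those of [5].

**Theorem 2.1.** *Under the standing assumptions, choose an eigenvector for each eigenvalue of $T$, and set*

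$$
\begin{aligned}
D&=EG-(\delta-1)^2\beta^2,\\
X&=E^2+(1-\delta)^2\beta^2,\\
Y&=2E[EF-(\delta-1)\beta^2]+2(1-\delta)\beta^2[G-(\delta-1)F],\\
Z&=[EF-(\delta-1)\beta^2]^2+\beta^2[G-(\delta-1)F]^2-D^2,\\
\Delta&=Y^2-4XZ .
\end{aligned}
$$

*Suppose that each chosen eigenvector satisfies the applicable condition below, with $X\ne0$ so that the fractions are defined.*

1. *When $C=0$, that is, $\delta=0$:*
$$
0\le\eta<\frac{2(\alpha-\tau)\big((\alpha-\tau)(\alpha+\tau+2\gamma)-\beta^2\big)}{(\alpha-\tau)^2+\beta^2}. \tag{2.4}
$$

2. *When $C=\delta Q_2$ with $\delta>0$, one of the following:*

   (a) $Z=0$, $Y<0$ *and* $\ 0<\eta<-\dfrac YX$;

   (b) $Z>0$, $\Delta>0$, $-\dfrac{Y}{2X}>0$ *and* $\ \dfrac{-Y-\sqrt\Delta}{2X}<\eta<\dfrac{-Y+\sqrt\Delta}{2X}$;

   (c) $Z<0$, $\Delta>0$ *and* $\ 0\le\eta<\dfrac{-Y+\sqrt\Delta}{2X}$.

*Then the GLHSS method is convergent if and only if $D>0$ for every chosen eigenvector. In part 1, the condition $D>0$ is equivalent to $\tau<\alpha$.*

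*Proof.* Fix an eigenvalue $\lambda$. We show that $|\lambda|<1$ if and only if $D>0$. From (2.2),

$$
a-c=E+i(1-\delta)\beta,\qquad a+c=G-i(1-\delta)\beta .
$$

Hence $a^2-|c|^2=D$, and

$$
\begin{aligned}
ab-\bar bc&=(\eta+F)(a-c)+i\beta(a+c)\\
&=\big[E\eta+EF-(\delta-1)\beta^2\big]+i\beta\big[(1-\delta)\eta+G-(\delta-1)F\big].
\end{aligned}
$$

Squaring the real and imaginary parts gives $|ab-\bar bc|^2-D^2=X\eta^2+Y\eta+Z$. Let $\mu$ be the second root of the quadratic in Lemma 2.1. By Lemma 2.2 and $c=a\lambda\mu$,

$$
\boxed{\begin{aligned}
X\eta^2+Y\eta+Z&=-a^4(1-|\lambda|^2)(1-|\mu|^2)\,|1-\lambda\bar\mu|^2,\\
D&=a^2(1-|\lambda\mu|^2).
\end{aligned}} \tag{2.5}
$$

Since $X>0$, each of (a), (b) and (c) places $\eta$ strictly between the zeros of $Xt^2+Yt+Z$, so that $X\eta^2+Y\eta+Z<0$. When $\delta=0$, we have $F=-G$, hence $Z=0$ and $Y=-2ED$. Thus (2.4) reads $0\le\eta<-Y/X$, and it gives the same inequality if $\eta>0$.

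In all these cases, the first line of (2.5) says that $|\lambda|$ and $|\mu|$ are both less than $1$ or both greater than $1$. By the second line, they are less than $1$ exactly when $D>0$.

If $\delta=\eta=0$, then $Bu=0$, so $\tau=w=0$. Now (2.3) gives $a\lambda=\gamma-i\beta=c$, and again $|\lambda|<1$ exactly when $D>0$.

Finally, (2.4) forces $ED>0$. In part 1, $D$ therefore has the sign of $E=\alpha-\tau$. $\square$

**Remark 2.1.** The statement in [5] omits $D>0$ and writes $\le$ in every bound on $\eta$. The sign condition is lost when the root criterion $|ab-\bar bc|<D$ is squared, in passing from (2.13) to (2.14) of that paper. Since Theorem 2.1 is an equivalence, it covers every instance in which the printed conclusion is true and no excluded endpoint occurs.

**Remark 2.2.** At an excluded endpoint, $X\eta^2+Y\eta+Z=0$. If $D>0$, then (2.5) puts one root on the unit circle and the other inside it. The closed intervals of [5], together with $D>0$, therefore give $\rho(T)\le1$. Section 4 shows that equality can occur at each excluded endpoint.

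## 3. Several Algorithms

The added condition can often be checked directly.

**Corollary 3.1.** *Assume the hypotheses of Theorem 2.1, with $0\le\delta<2$. If*

$$
|\tau|+|1-\delta|\,|\beta|<\alpha \tag{3.1}
$$

*for every chosen eigenvector, then the GLHSS method is convergent.*

*Proof.* By (2.2), $|c|\le|\tau|+|1-\delta|\,|\beta|+\gamma<a$. Hence $D>0$. $\square$

The algorithms of [5] use three choices of $Q_3$, where $t$ is real. Each makes $B^*Q_2^{-1}Q_3$ Hermitian.

**Case I: $Q_3=0$.** Here $\tau=0$. For $C=0$, condition (2.4) alone gives convergence. For $0<\delta<2$, condition (3.1) holds whenever $Q_2=C$ or $\|S\|_2<\lambda_{\min}(H)$. In these situations only the endpoints in [5, Theorem 2.1] need correcting.

**Case II: $Q_3=tB$.** Here $\tau=t\eta$, and (3.1) becomes $|t|\eta+|1-\delta|\,|\beta|<\alpha$.

**Case III: $Q_3=-tQ_2B$.** Here $\tau=-t\|Bu\|_2^2$, and (3.1) becomes $|t|\,\|Bu\|_2^2+|1-\delta|\,|\beta|<\alpha$.

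## 4. Counterexamples

Each example satisfies all the hypotheses printed in [5, Theorem 2.1], including $\|H\|>\|S\|$, and yet has $\rho(T)\ge1$. When $m=n=1$, we have $\det(zM-N)=Q_2(az^2+bz+c)$, so both roots of the quadratic are eigenvalues of $T$.

**Example 4.1** (the sign condition). Take $A=B=Q_2=1$, $Q_1=0$, $Q_3=2$ and $C=\delta\in\{0,1\}$. Then $\alpha=\eta=1$, $\beta=\gamma=0$, $\tau=2$ and $D=-3$.

For $\delta=0$, the upper bound in (2.4) is $6$. For $\delta=1$, we have $(X,Y,Z)=(1,-4,-5)$, and (c) applies with upper bound $5$. In both cases $\eta$ lies in the interior of the prescribed interval. However,

$$
T=\begin{bmatrix}0&-1\\2&2-\delta\end{bmatrix},\qquad \rho(T)=\sqrt2 .
$$

**Example 4.2** (the upper endpoint in part 1). Take $A=Q_2=1$, $B=\sqrt2$ and $C=Q_1=Q_3=0$. Then $D=1$, and $\eta=2$ equals the upper bound in (2.4). The quadratic is $z^2+z$, so $-1$ is an eigenvalue of $T$.

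**Example 4.3** (the positive endpoints in part 2). For $|\beta|<1$ and $\eta>0$, take

$$
A=2+i\beta,\qquad B=\sqrt\eta,\qquad C=Q_2=1,\qquad Q_1=0,\qquad Q_3=1/\sqrt\eta .
$$

Then $D=3$, $(X,Y,Z)=(1,-2,9\beta^2-8)$ and $\Delta=36(1-\beta^2)$. Cases (a), (b) and (c) correspond to $\beta^2=8/9$, $\beta^2>8/9$ and $\beta^2<8/9$, respectively.

Let $\eta$ be a positive endpoint $1\pm3\sqrt{1-\beta^2}$. Then $z=(1-\eta)/3-i\beta$ has modulus $1$ and satisfies $2z+z^{-1}=1-\eta-i\beta$. It is therefore a root of the quadratic $2z^2+(\eta-1+i\beta)z+1$, and so an eigenvalue of $T$.

**Example 4.4** (the endpoint $\eta=0$ in (a)). Take

$$
A=\operatorname{diag}(1+3i,\,4),\quad B=\begin{bmatrix}0&1\end{bmatrix},\quad C=Q_2=1,\quad Q_1=\operatorname{diag}(4,0),\quad Q_3=0 .
$$

The eigenvalues $0$ and $-1/4$ have $u=e_2$ and satisfy (c), with $\eta=1$, upper bound $4$ and $D=16$. The third eigenvector has $u=e_1$ and $v=0$, with $\eta=Z=0$, $Y=-200$ and $D=25$. Its eigenvalue is $(4-3i)/5$, of modulus $1$.

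This example also contradicts the second assertion of [5, Lemma 2.3]. The proof of that assertion uses $|\beta|<\alpha$, which does not follow from $\|H\|>\|S\|$.

## 5. Conclusion

For $C=\delta Q_2$ and under the standing assumptions, both parts of the corrected GLHSS convergence theorem follow from the factorization (2.5), together with a direct check when $\delta=\eta=0$. The inequality $X\eta^2+Y\eta+Z<0$ keeps the two roots on the same side of the unit circle, and the sign of $D$ determines the side. Like those of [5], the conditions are expressed through eigenvectors of $T$. We have not treated matrices $C$ that are not multiples of $Q_2$.
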